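\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\eps}{\varepsilon}
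\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A Contraction Proof for a Constrained Control Problem and Its Degenerate Backward SPDE with Singular Terminal Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horst, Qiu and Zhang characterized the value function of a liquidation problem with random, possibly degenerate coefficients by a backward stochastic partial differential equation (BSPDE) with infinite terminal value. We give a short proof of their existence, uniqueness and verification theorem. The rescaled solution $(T-t)u_t$ is the fixed point of a map that contracts a logarithmic distance and preserves a Lipschitz bound. We keep their boundedness and smoothness hypotheses, and we make explicit two conditions that their proof uses tacitly: the jump measure is finite, and the jump term of the driver is Lipschitz in the factor. Their restriction on the oscillation of the impact coefficient is not needed, and the gradient estimate improves to $|Du_t|\le C/(T-t)$.
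\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H15, 91G80

{\bf Keywords:} degenerate backward SPDE, singular terminal value, portfolio liquidation, Thompson metric, gradient estimate.

\section{Introduction}

Fix a horizon $T\in(0,\infty)$ and a filtered probability space $(\Omega,\bar\sF,\{\bar\sF_t\},\bP)$ satisfying the usual conditions. Relative to this filtration, let $W$ be an $m$-dimensional Brownian motion and $\pi$ an independent Poisson random measure with compensator $\mu(dz)\,dt$, where $z$ ranges over a Borel set $\cZ\subset\bR^l$. We write $\{\sF_t\}$ for the augmented filtration of $W$, $\sP$ for its predictable $\sigma$-algebra, and $E_t$ for $E[\,\cdot\,|\sF_t]$.

Given initial data $(t,x,y)\in[0,T)\times\bR\times\bR^d$, the problem is to minimize
\begin{equation}\label{cost}
J_t(x,y;\xi,\rho)\triangleq E_t\int_t^T\Big(\eta_s(y_s)\xi_s^2+\lambda_s(y_s)x_s^2+\int_\cZ\gamma_s(y_s,z)\rho_s(z)^2\,\mu(dz)\Big)ds
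\end{equation}
subject to
\begin{equation}\label{state}
\left\{
\begin{aligned}
x_s&=x-\int_t^s\xi_r\,dr-\int_t^s\!\int_\cZ\rho_r(z)\,\pi(dz,dr),\qquad x_T=0,\\
y_s&=y+\int_t^sb_r(y_r)\,dr+\int_t^s\sigma_r(y_r)\,dW_r .
\end{aligned}\right.
\end{equation}
A control $(\xi,\rho)$ is {\sl admissible} if it is $\{\bar\sF_s\}$-predictable, $E\int_t^T(\xi_s^2+\int_\cZ\rho_s^2\,d\mu)\,ds<\infty$, and $x_T=0$ a.s. The {\sl value function} $V_t(x,y)$ is the essential infimum of \eqref{cost} over these controls. When its starting point matters, the factor process is written $y^{t,y}_s$. In the financial interpretation, $x_s$ is a position that must be closed by time $T$, $\xi$ is the trading rate at an exchange, and $\rho$ is an order sent to a crossing network.

Dynamic programming suggests that $V_t(x,y)=u_t(y)x^2$, where $(u,\psi)$ solves the BSPDE
\begin{equation}\label{BSPDE}
\left\{
\begin{aligned}
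-du_t(y)&=\big[\cA_t(u_t,\psi_t)(y)+F(t,y,u_t(y))\big]dt-\psi_t(y)\,dW_t,\qquad (t,y)\in[0,T)\times\bR^d;\\
u_T(y)&=+\infty,\qquad y\in\bR^d .
\end{aligned}\right.
\end{equation}
Here
\[
\cA_t(u,\psi)\triangleq\tr\Big(\frac12\sigma_t\sigma_t^*D^2u+D\psi\,\sigma_t^*\Big)+b_t^*Du,\qquad
F(t,y,r)\triangleq\lambda_t(y)-\frac{r^2}{\eta_t(y)}-\int_\cZ\frac{r^2\,\mu(dz)}{\gamma_t(y,z)+r}.
\]

Backward SDEs with infinite terminal values go back to Popier \cite{Popier} and were applied to liquidation by Ankirchner, Jeanblanc and Kruse \cite{AJK}. Graewe, Horst and Qiu \cite{GHQ} solved a super-parabolic variant of \eqref{BSPDE}. Equation \eqref{BSPDE} itself has no smoothing effect, and the main difficulty is to control $Du$ near $T$. Horst, Qiu and Zhang \cite{HQZ} overcame it under a condition, called (H.3) there, that limits the oscillation of $\eta$ near $T$. They replace the terminal value by $N$, truncate the driver, bound the approximations in $H^{1,p}$ with time weights depending on $N$, and pass to the limit by weak compactness. Their verification argument draws on the semilinear theory of \cite{DZ} and on a reduction to monotone strategies from \cite{GHQ}.

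We prove their theorem without these steps and without (H.3). We assume their remaining hypotheses, together with two conditions on the jump term that are implicit in their proof (Remark \ref{rmk-gamma}). The idea is to multiply \eqref{BSPDE} by $(T-t)^k$ with $k$ large. The terminal value becomes zero, and $h=(T-t)u$ becomes a fixed multiple of an average of $\Phi(h)$ along the factor process. On the relevant range, $\Phi$ is increasing and $\log\Phi$ is a strict contraction in $\log h$. Averaging preserves inequalities of the form $\phi\le c\phi'$, so Banach's theorem applies on the whole time interval. The same property of $\Phi$ gives the gradient estimate and uniqueness. Beyond textbook stochastic calculus we quote two results: the $H^{1,2}$-solvability of \emph{linear} degenerate BSPDEs with zero terminal value \cite{DTZ}, and the It\^o--Wentzell formula \cite{Krylov}.

The method has several antecedents. The logarithmic distance is Thompson's \cite{Thompson}, and its use here follows the classical theory of monotone concave operators \cite{Kras}. It was applied to deterministic Riccati flows in \cite{GQ}. Huang, Shao, Wang and Zhang \cite{HSWZ} recently used a shifted version for scalar stochastic Riccati equations with bounded terminal values. Replacing penalization by a fixed point argument is an idea of Graewe, Horst and S\'er\'e \cite{GHS}. It was extended to BSDEs in \cite{GP} and used for derivative estimates in \cite{HXZ,CDP}. Those papers subtract the leading singular term and contract on a short interval, which requires $\eta$ to be an It\^o process along the factor. In the present setting $\eta$ is only measurable in time.

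Section 2 contains the assumptions and the main theorem. The solution is constructed in Section 3. Verification and uniqueness follow in Section 4. The appendix states the two quoted results and derives from them the facts on linear equations that we use.

\section{Preliminaries and Main Result}

\subsection{Notation}

The norm of $L^2=L^2(\bR^d)$ is $\|\cdot\|$, and $H^{1,p}$ is the usual Sobolev space on $\bR^d$. Random fields on $\Omega\times[0,T]\times\bR^d$ are always $\sP\otimes\sB(\bR^d)$-measurable. For a Banach space $U$, $\cL^2_\sF(0,\tau;U)$ consists of the square integrable predictable $U$-valued processes. As in \cite{HQZ}, $C^w_\sF([0,\tau];H^{1,p})$ consists of the adapted, weakly continuous $H^{1,p}$-valued processes $v$ with $E\sup_t\|v_t\|^p_{H^{1,p}}<\infty$, and
\[
S^w_\sF([0,\tau];H^{1,2})\triangleq C^w_\sF([0,\tau];H^{1,2})\cap L^2(\Omega;C([0,\tau];L^2)).
\]
We fix $q>d$ and the weight $\theta(y)\triangleq(1+|y|^2)^{-q}$. Note that $|D\theta|\le C\theta$, and that $\theta(y)\le C\theta(y')$ if $|y-y'|\le1$. Let
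\[
\cH_\tau\triangleq\big\{(w,\psi):\ \theta w\in C^w_\sF([0,\tau];H^{1,2}),\ \theta\psi\in\cL^2_\sF(0,\tau;L^2)\big\}.
\]
We use the conventions $\infty\cdot0=0$ and $r/\infty=0$, and we set $F(t,y,0)=\lambda_t(y)$.

\subsection{Assumptions and main result}

\begin{defn}
Let $(w,\psi)\in\cH_\tau$, and let $f$ be a random field that is a.s.\ locally integrable on $[0,\tau]\times\bR^d$. We say that $(w,\psi)$, or simply $w$, \emph{has source} $f$ if
\[
-dw_t=[\cA_t(w_t,\psi_t)+f_t]\,dt-\psi_t\,dW_t\quad\text{on }[0,\tau]
\]
when tested against any function in $C_c^\infty(\bR^d)$. A \emph{nonnegative solution} of \eqref{BSPDE} is a pair $(u,\psi)$ with $u\ge0$ that belongs to $\cH_\tau$ and has source $F(t,y,u_t(y))$ for every $\tau<T$, and such that a.s.\ $u_\tau\to+\infty$ a.e.\ as $\tau\uparrow T$.
\end{defn}

Sources depend linearly on the pair. If $w$ has source $f$ and $a$ is a deterministic $C^1$ function of time, then $aw$ has source $af-a'w$, and $(a,0)$ has source $-a'$.

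\begin{ass}
\begin{itemize}
\item[(H.0)] $\bar\mu\triangleq\mu(\cZ)<\infty$, and there is $L_1>0$ such that, for all $(\omega,t)$, all $y,y'$ and all $r\ge0$,
\[
|F(t,y,r)-F(t,y',r)|\le L_1(1+r^2)|y-y'|.
\]
\item[(H.1)] The random fields $b,\sigma,\eta,\lambda$ take values in $\bR^d,\bR^{d\times m},\bR_+,\bR_+$ and are bounded by $\Lambda$. Moreover, $\eta\ge\kappa$ for a constant $\kappa>0$. The function $\gamma$ is $\sP\otimes\sB(\bR^d)\otimes\sB(\cZ)$-measurable with values in $[0,+\infty]$.
\item[(H.2)] The derivatives $Db$, $D\eta$, $D\lambda$, $D\sigma$ and $D^2\sigma$ exist and are uniformly bounded.
\end{itemize}
\end{ass}

These conditions are in force throughout. The main result combines Theorems \ref{thm-existence}, \ref{thm-verification} and \ref{thm-unique}. Put
\[
c_0\triangleq\kappa e^{-\bar\mu T},\qquad c_1\triangleq\Lambda(1+T^2).
\]

\begin{thm}\label{thm-main}
Under (H.0)--(H.2), BSPDE \eqref{BSPDE} has exactly one nonnegative solution $(u,\psi)$. It has the following properties.
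\begin{itemize}
\item[(i)] A version of $u$ is continuous on $[0,T)\times\bR^d$ and satisfies, a.s.\ for all $t,y,y'$ and with a deterministic constant $C$,
\[
\frac{c_0}{T-t}\le u_t(y)\le\frac{c_1}{T-t},\qquad |u_t(y)-u_t(y')|\le\frac{C}{T-t}\,|y-y'|.
\]
\item[(ii)] For all $\alpha>3/2$ and $p\in[2,\infty)$, the process $(T-t)^\alpha\big(\theta u_t,\ \theta\psi_t+\sigma_t^*D(\theta u_t)\big)$, extended by zero at $T$, belongs to
\[
\big(S^w_\sF([0,T];H^{1,2})\cap C^w_\sF([0,T];H^{1,p})\big)\times\cL^2_\sF(0,T;H^{1,2}).
\]
\item[(iii)] For every $(t,x,y)$ we have $V_t(x,y)=u_t(y)x^2$ a.s., and an optimal control is given by the feedback
\begin{equation}\label{feedback}
\xi^*_s=\frac{u_s(y_s)\,x_s}{\eta_s(y_s)},\qquad \rho^*_s(z)=\frac{u_s(y_s)\,x_{s-}}{\gamma_s(y_s,z)+u_s(y_s)}.
\end{equation}
\end{itemize}
\end{thm}

\begin{rmk}
Theorem \ref{thm-main} contains every conclusion of \cite[Theorem 2.1]{HQZ}. That theorem assumes (H.3): for some $p_0>2$ and $T_0<T$, $\essinf\eta\ge(1-\frac1{2p_0})\esssup\eta$ over $\Omega\times[T_0,T]\times\bR^d$. It gives two-sided bounds as in (i), and (ii) for $p<p_0$ and some $\alpha\in(1,2)$. It also gives minimality among the nonnegative solutions with
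\[
\big(\theta\bar u,\ \theta\bar\psi+\sigma^*D(\theta\bar u)\big)\in S^w_\sF([0,\tau];H^{1,2})\times\cL^2_\sF(0,\tau;H^{1,2}),\qquad\tau<T,
\]
where $D(\theta\bar u)$ is misprinted as $D(\theta\bar\psi)$. All such pairs lie in $\cH_\tau$. Finally, if $p_0>2d+2$, it gives (iii) and uniqueness in a smaller class. The rate of the Lipschitz bound in (i) is optimal: if $b,\sigma,\lambda$ vanish, $\gamma=\infty$ and $\eta=\eta(y)$, then $u_t=\eta/(T-t)$.
\end{rmk}

\begin{rmk}\label{rmk-gamma}
Given (H.1) and (H.2), condition (H.0) concerns only $\mu$ and $\gamma$. For finite $\mu$ it holds if $\gamma$ is independent of $y$, or if $\gamma$ or merely $g=1/(1+\gamma)$ is uniformly Lipschitz in $y$. Indeed, the derivative of $r^2/(\gamma+r)$ with respect to $g$ is $r^2/(1-g+rg)^2\le1+r^2$.

Condition (H.0) is not listed in \cite{HQZ}, but it is used there. The barriers involve $\mu(\cZ)$, and the existence theorem applied to the truncated equations requires the $y$-derivative of the driver to exist and to be Lipschitz in $r$. With no regularity of $\gamma$ the statement is false. Take $d=1$, $b=\sigma=\lambda=0$, $\eta=\bar\mu=1$, and let $\gamma=0$ for $y\le0$ and $\gamma=\infty$ for $y>0$. Then (H.1)--(H.3) hold with any $p_0$. The factor does not move, so Theorem \ref{thm-main} with constant $\gamma$ shows that $V_t(1,y)$ equals $1/(e^{T-t}-1)$ for $y\le0$ and $1/(T-t)$ for $y>0$. This function is not locally in $H^{1,2}$.
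\end{rmk}

\section{Existence of a solution to BSPDE \eqref{BSPDE} by contraction}

This section proves the following theorem.

\begin{thm}\label{thm-existence}
Under (H.0)--(H.2), BSPDE \eqref{BSPDE} has a nonnegative solution with properties (i) and (ii) of Theorem \ref{thm-main}. Moreover, for every $(t,y)$ the process $Y_s\triangleq u_s(y_s^{t,y})$ satisfies
\begin{equation}\label{BSDE}
dY_s=-F(s,y_s^{t,y},Y_s)\,ds+Z_s\,dW_s,\qquad t\le s<T,
\end{equation}
for a predictable $Z$ that is square integrable on $\Omega\times[t,\tau]$ for each $\tau<T$.
\end{thm}

Set $k\triangleq2c_1/\kappa+\bar\mu T$, so that $k>2$, and define
\[
\Phi_t(y,r)\triangleq kr+(T-t)^2F\Big(t,y,\frac r{T-t}\Big).
\]
For a random field $h$ we write $\Phi(h)$ for the field $\Phi_t(y,h_t(y))$. With $h=(T-t)u$, the product rule shows that, on each interval $[0,\tau]$ with $\tau<T$,
\begin{equation}\label{equiv}
u\text{ has source }F(t,y,u)\quad\Longleftrightarrow\quad (T-t)^{k-1}h\text{ has source }(T-t)^{k-2}\Phi(h).
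\end{equation}
The argument rests on the next lemma.

\begin{lem}\label{lem-key}
Let $\delta\triangleq c_0^2/\Lambda$, $M\triangleq kc_1+\Lambda T^2$ and $\nu\triangleq\delta/M\in(0,1)$. On $[c_0,c_1]$ the function $\Phi_t(y,\cdot)$ is nondecreasing with values in $[\delta,M]$. There is a constant $L_2>0$ such that, for $r,r'\in[c_0,c_1]$,
\begin{equation}\label{key}
|\log\Phi_t(y,r)-\log\Phi_t(y',r')|\le(1-\nu)\,|\log r-\log r'|+L_2|y-y'|.
\end{equation}
\end{lem}

\begin{proof}
With $G\triangleq1-r/((T-t)\gamma+r)\in[0,1]$ we have
\begin{align*}
\Phi&=kr-\frac{r^2}\eta-(T-t)\,r\int_\cZ(1-G)\,d\mu+(T-t)^2\lambda\ \le\ M,\\
\partial_r\Phi&=k-\frac{2r}\eta-(T-t)\int_\cZ(1-G^2)\,d\mu\ \ge\ 0,\\
\Phi-r\partial_r\Phi&=\frac{r^2}\eta+(T-t)\,r\int_\cZ(G-G^2)\,d\mu+(T-t)^2\lambda\ \ge\ \delta .
\end{align*}
Hence $\Phi\ge\delta$ and $0\le r\partial_r\Phi/\Phi\le1-\nu$. This quotient is the derivative of $\log\Phi$ with respect to $\log r$. By (H.0), we can take $L_2=L_1(T^2+c_1^2)/\delta$.
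\end{proof}

Since $b$ and $\sigma$ are Lipschitz, the difference $\Delta_s\triangleq y_s^{t,y}-y_s^{t,y'}$ satisfies $E_t|\Delta_s|^2\le C|y-y'|^2$. Inserting this in the equation for $\Delta$ gives a constant $C_1>0$ with
\begin{equation}\label{two-point}
E_t|\Delta_s-\Delta_t|\le C_1\sqrt{s-t}\;|y-y'|.
\end{equation}
Put
\[
\ell_t\triangleq\kappa e^{-\bar\mu(T-t)}\in[c_0,\kappa],\qquad \beta\triangleq\frac{4C_1^2}{\nu^4},\qquad K_t\triangleq\frac{2L_2}\nu\,e^{\beta(T-t)} .
\]
Let $\cK$ be the set of random fields $h$ that are a.s.\ continuous on $[0,T)\times\bR^d$ and satisfy there
\begin{equation}\label{K}
\ell_t\le h_t(y)\le c_1,\qquad|\log h_t(y)-\log h_t(y')|\le K_t|y-y'|.
\end{equation}
This set contains the constant $c_1$ and is complete for the distance
\[
\dist(h,h')\triangleq\esssup_{\Omega\times[0,T)\times\bR^d}|\log h-\log h'|.
\]

For $h\in\cK$ the field $\Phi(h)$ is bounded and uniformly Lipschitz in $y$. Proposition \ref{prop-linear} provides a pair $(w,\zeta)\in\cH_T$ with source $(T-t)^{k-2}\Phi(h)$ and $w_T=0$. Define $\Gamma h\triangleq(T-t)^{1-k}w$. By the same proposition, $\Gamma h$ is continuous and, for every $(t,y)$,
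\begin{equation}\label{Gamma}
(\Gamma h)_t(y)=(T-t)^{1-k}\,E_t\int_t^T(T-s)^{k-2}\,\Phi(h)_s(y_s^{t,y})\,ds\quad\text{a.s.}
\end{equation}

\begin{lem}\label{lem-contraction}
$\Gamma$ maps $\cK$ into itself, and $\dist(\Gamma h,\Gamma h')\le(1-\nu)\dist(h,h')$.
\end{lem}

\begin{proof}
By continuity, it suffices to prove each inequality a.s.\ at fixed points $t,y,y'$.

\emph{Bounds.} Since $\Phi$ is nondecreasing in $r$ and $\ell\le\eta\le\Lambda$,
\[
\big(k-1-\bar\mu(T-s)\big)\ell_s\ \le\ \Phi(h)_s\ \le\ kc_1-\frac{c_1^2}\Lambda+\Lambda T^2\ \le\ (k-1)c_1 .
\]
After multiplication by $(T-s)^{k-2}$, the outer terms are the derivatives of $-(T-s)^{k-1}\ell_s$ and $-(T-s)^{k-1}c_1$. So \eqref{Gamma} gives $\ell\le\Gamma h\le c_1$.

\emph{Contraction.} If $a=\dist(h,h')$, then $\Phi(h)\le e^{(1-\nu)a}\Phi(h')$ by \eqref{key}. Hence $\Gamma h\le e^{(1-\nu)a}\Gamma h'$ by \eqref{Gamma}. The roles of $h$ and $h'$ can be exchanged.

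\emph{Gradient estimate.} Write $\phi_s=\Phi(h)_s(y_s^{t,y})$ and $\phi'_s=\Phi(h)_s(y_s^{t,y'})$. From \eqref{key}, \eqref{K} and $L_2\le\nu K_s/2$ we get
\[
\log\frac{\phi_s}{\phi'_s}\le\Big(1-\frac\nu2\Big)K_s|\Delta_s|\le\Big(1-\frac\nu2\Big)K_t|y-y'|+K_s|\Delta_s-\Delta_t|.
\]
By \eqref{two-point} and the inequality $e^{-\beta r}\sqrt r\le\beta^{-1/2}$, the last term satisfies
\[
E_t\big[K_s|\Delta_s-\Delta_t|\big]\le\frac{\nu^2}2K_t|y-y'|.
\]
Let $\Av[X]\triangleq(k-1)(T-t)^{1-k}E_t\int_t^T(T-s)^{k-2}X_s\,ds$. Then $\Av[1]=1$ and $\phi/\Av[\phi]\le M/\delta=1/\nu$. Apply $\log r\le r-1$ to $r=\phi'\Av[\phi]/(\phi\Av[\phi'])$, multiply by $\phi$, and average. This gives the first inequality in
\[
\log\frac{(\Gamma h)_t(y)}{(\Gamma h)_t(y')}=\log\frac{\Av[\phi]}{\Av[\phi']}
\le\frac{\Av[\phi\log(\phi/\phi')]}{\Av[\phi]}
\le\Big(1-\frac\nu2+\frac1\nu\cdot\frac{\nu^2}2\Big)K_t|y-y'|=K_t|y-y'|.
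\]
Exchanging $y$ and $y'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-existence}]
Let $h\in\cK$ be the fixed point of $\Gamma$, and let $(w,\zeta)$ be the pair that defines $\Gamma h$. Put $(u,\psi)\triangleq(T-t)^{-k}(w,\zeta)$. Then $u=h/(T-t)$. Property (i) follows from \eqref{K}, and \eqref{equiv} shows that $(u,\psi)$ is a nonnegative solution. By \eqref{FK-exact},
\[
(T-s)^kY_s+\int_t^s\Big[(T-r)^kF(r,y_r^{t,y},Y_r)+k(T-r)^{k-1}Y_r\Big]dr
\]
is a bounded continuous $\{\sF_s\}$-martingale. Martingale representation and the product rule yield \eqref{BSDE}.

It remains to prove (ii). The field $(T-t)^\alpha u$ has source $(T-t)^{\alpha-2}[\Phi(h)+(\alpha-k)h]$. Since $\alpha-2>-1/2$, Proposition \ref{prop-linear} provides a pair $(\tilde w,\tilde\zeta)$ with this source and with the regularity asserted in (ii). The difference $\tilde w-(T-t)^\alpha u$ has source zero and is bounded in absolute value by $C(T-t)^{\alpha-1}$. Corollary \ref{cor-max}, applied with both signs and with $\tau\uparrow T$, shows that it vanishes. So does its martingale part, whence $\tilde\zeta=(T-t)^\alpha\psi$.
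\end{proof}

\section{Verification and uniqueness for BSPDE \eqref{BSPDE}}

In this section $(u,\psi)$ is the solution from Theorem \ref{thm-existence}. Verification is the usual completion of squares, as in \cite{AJK,GHQ}. The terminal term is handled directly by the constraint.

\begin{thm}\label{thm-verification}
Under (H.0)--(H.2), $V_t(x,y)=u_t(y)x^2$ a.s.\ for every $(t,x,y)$, and the control \eqref{feedback} is admissible and optimal.
\end{thm}

\begin{proof}
Let $\tau\in(t,T)$, and let $(\xi,\rho)$ be predictable and square integrable on $[t,\tau]$. By \eqref{BSDE} and It\^o's formula, $d(Y_sx_s^2)=A_s\,ds+dN_s$, where $N$ is a local martingale with $N_t=0$ and
\[
A_s=-F(s,y_s,Y_s)x_s^2-2Y_sx_s\xi_s+Y_s\int_\cZ(\rho_s^2-2x_s\rho_s)\,d\mu .
\]
On $[t,\tau]$ the processes $Y$ and $F(s,y_s,Y_s)$ are bounded, and $E\sup_s x_s^2<\infty$. Hence $\int_t^\tau|A_s|\,ds$ and $\sup_{s\le\tau}|N_s|$ are integrable, and $N$ is a martingale. Denote the integrand of \eqref{cost} by $j_s$. Then
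\[
j_s+A_s=S_s\triangleq\eta_s\Big(\xi_s-\frac{Y_sx_s}{\eta_s}\Big)^2+\int_\cZ(\gamma_s+Y_s)\Big(\rho_s-\frac{Y_sx_s}{\gamma_s+Y_s}\Big)^2d\mu\ \in[0,\infty],
\]
with all coefficients evaluated at $y_s$. By our conventions this also holds where $\gamma=\infty$. Therefore
\begin{equation}\label{squares}
E_t[Y_\tau x_\tau^2]+E_t\int_t^\tau j_s\,ds=u_t(y)x^2+E_t\int_t^\tau S_s\,ds .
\end{equation}

If the control is admissible, then $x_T=0$ implies $x_\tau=E\big[\int_\tau^T(\xi_s+\int_\cZ\rho_s\,d\mu)\,ds\,\big|\,\bar\sF_\tau\big]$. Since $Y_\tau\le c_1/(T-\tau)$, the Cauchy--Schwarz inequality gives
\[
E[Y_\tau x_\tau^2]\le2c_1E\int_\tau^T\Big(\xi_s^2+\bar\mu\int_\cZ\rho_s^2\,d\mu\Big)ds\longrightarrow0\qquad\text{as }\tau\uparrow T.
\]
Thus \eqref{squares} yields $J_t(x,y;\xi,\rho)\ge u_t(y)x^2$.

Under the feedback \eqref{feedback} the state equation is linear and can be solved on $[t,T)$ from one jump of $\pi$ to the next. Between jumps the state decays at rate $Y_s/\eta_s\ge c_0/(\Lambda(T-s))$. At a jump it is multiplied by a number in $[0,1]$. Hence
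\[
|x_s|\le|x|\Big(\frac{T-s}{T-t}\Big)^{c_0/\Lambda},\qquad|\rho^*|\le|x|.
\]
In particular $x_T=0$ a.s., and \eqref{squares} applies with $S=0$ a.e. Letting $\tau\uparrow T$ gives $J_t(x,y;\xi^*,\rho^*)\le u_t(y)x^2$. As $\eta\ge\kappa$, this also shows that $\xi^*$ is square integrable on $[t,T]$. The control is therefore admissible and optimal.
\end{proof}

For uniqueness we show that every nonnegative solution takes its values in the range where Lemma \ref{lem-key} applies.

\begin{thm}\label{thm-unique}
Under (H.0)--(H.2), let $(\bar u,\bar\psi)$ be a nonnegative solution of \eqref{BSPDE}. Then a.s., for all $t<T$, $\bar u_t=u_t$ a.e.\ in $\bR^d$. Moreover, $\bar\psi=\psi$ a.e.
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $\tau<T$. The field $(\tau-t)^2\bar u$ vanishes at $\tau$. With $v=(\tau-t)\bar u$, its source satisfies
\[
(\tau-t)^2F(t,y,\bar u)+2v\le\Lambda T^2-\frac{v^2}\Lambda+2v\le c_1 .
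\]
Corollary \ref{cor-max} gives $\bar u_t\le c_1/(\tau-t)$. Letting $\tau\uparrow T$, we obtain $\bar u_t\le c_1/(T-t)$.

\emph{Lower bound.} For $\eps>0$ the function $a_t\triangleq\ell_t/(T-t+\eps)$ satisfies $a'=\bar\mu a+a^2/\ell\ge-F(t,y,a)$. So the source of $w\triangleq a-\bar u$ is
\[
f=-a'-F(t,y,\bar u)\le F(t,y,a)-F(t,y,\bar u).
\]
It is bounded on each $[0,\tau]$ by the upper bound. It is nonpositive on $\{w>0\}$ because $F$ is nonincreasing in $r\ge0$. Apply Proposition \ref{prop-FK} with $g=f$, $s=t$ and $\chi(r)=r^+-\arctan r^+$, and then Lemma \ref{lem-density}. For each ball $B$ this gives
\[
E\int_B\chi(w_t(y))\,dy\le C_B\big(E\|\theta\chi(w_\tau)\|^2\big)^{1/2}.
\]
We have $0\le\chi(w_\tau)\le\kappa/\eps$, and $\chi(w_\tau)\to0$ a.e.\ as $\tau\uparrow T$. By dominated convergence, $w_t\le0$. Letting $\eps\downarrow0$ gives $\bar u_t\ge c_0/(T-t)$.

\emph{Contraction.} Both $h=(T-t)u$ and $\bar h=(T-t)\bar u$ take values in $[c_0,c_1]$ a.e., so $R\triangleq\dist(h,\bar h)$ is finite. By \eqref{equiv} and \eqref{key}, the field $(T-t)^{k-1}(\bar h-e^{(1-\nu)R}h)$ has a nonpositive source. It is at most $c_1(T-t)^{k-1}$, so Corollary \ref{cor-max} with $\tau\uparrow T$ shows that $\bar h\le e^{(1-\nu)R}h$. Exchanging $h$ and $\bar h$ yields $R\le(1-\nu)R$, that is, $R=0$. Weak continuity extends the equality $\bar u_t=u_t$ to all $t<T$, and the martingale parts then agree as well.
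\end{proof}

\appendix

\section{Auxiliary results on linear degenerate BSPDEs}

This appendix uses only the conditions on $b$ and $\sigma$. We work with the version of $y_s^{t,y}$ that is continuous in $(s,y)$. Since $b$ and $\sigma$ are bounded, $\sup_s\theta^{-1}(y_s^{t,y})$ has moments of all orders, locally uniformly in $y$.

\subsection{Two quoted results}

The first is a special case of a theorem of Du, Tang and Zhang \cite[Theorem 2.1]{DTZ}.

\begin{thm}\label{thm-DTZ}
Let $\varrho$ and $c$ be random fields with values in $\bR^m$ and $\bR$ that are uniformly bounded together with their first derivatives in $y$. For every $f\in\cL^2_\sF(0,T;H^{1,2})$ the equation
\[
-dv_t=\big[\cA_t(v_t,\zeta_t)+\varrho_t^*(\zeta_t+\sigma_t^*Dv_t)+c_tv_t+f_t\big]dt-\zeta_t\,dW_t,\qquad v_T=0,
\]
has a weak solution with $v\in C^w_\sF([0,T];H^{1,2})$ and $\zeta+\sigma^*Dv\in\cL^2_\sF(0,T;H^{1,2})$.
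\end{thm}

The second is Krylov's It\^o--Wentzell formula for distribution-valued processes \cite[Theorem 1.1]{Krylov}, tested against a mollifier. Fix a smooth probability density $\varphi$ supported in the unit ball. For $\eps\in(0,1]$ put $\varphi_\eps=\eps^{-d}\varphi(\cdot/\eps)$ and $v^\eps=v*\varphi_\eps$.

\begin{thm}\label{thm-IW}
If $(w,\psi)\in\cH_\tau$ has source $f$, then, with $y_r=y_r^{t,y}$ and $t\le r\le\tau$,
\[
d\big[w_r^\eps(y_r)\big]=(R^\eps_r-f_r^\eps)(y_r)\,dr+(\psi_r^\eps+\sigma_r^*Dw_r^\eps)(y_r)\,dW_r,\qquad
R^\eps\triangleq\cA(w^\eps,\psi^\eps)-\big(\cA(w,\psi)\big)^\eps .
\]
\end{thm}

\subsection{A Feynman--Kac inequality and the maximum principle}

The next lemma allows us to evaluate fields that are defined only almost everywhere along the factor process. Its proof combines Kunita's negative moment estimate \cite{Kunita} with a standard second moment argument.

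\begin{lem}\label{lem-density}
For each ball $B\subset\bR^d$ there is a constant $C_B$ such that, for $0\le t\le s\le T$ and all $\sF_T\otimes\sB(\bR^d)$-measurable $g$,
\[
E\int_B|g(y_s^{t,y})|\,dy\le C_B\big(E\|\theta g\|^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
The function $U(z)=(1+|z|^2/\eps^2)^{-2d}$ satisfies $|z||DU|+|z|^2|D^2U|\le CU$, uniformly in $\eps$. For $\Delta_s=y_s^{t,y}-y_s^{t,y'}$, It\^o's formula and Gronwall's lemma therefore give $EU(\Delta_s)\le CU(y-y')$. Hence $\bP(|\Delta_s|\le2\eps)\le CU(y-y')$.

Let $n$ be the image of the random measure $\theta^{-1}(y_s^{t,y})1_B(y)\,dy$ under $y\mapsto y_s^{t,y}$. By the Cauchy--Schwarz inequality,
\[
E\|n^\eps\|^2\le\frac C{\eps^d}\iint_{B\times B}E\big[\theta^{-1}(y_s^{t,y})\,\theta^{-1}(y_s^{t,y'})\,1_{\{|\Delta_s|\le2\eps\}}\big]dy\,dy'
\le\frac{C'}{\eps^d}\int_{\bR^d}U(z)^{1/2}dz ,
\]
where $C'$ depends on $B$. The right-hand side is finite and independent of $\eps$; call it $C_B^2$. By Fatou's lemma, $Q\triangleq\liminf_{i\to\infty}\|n^{1/i}\|$ satisfies $EQ^2\le C_B^2$. Thus $n$ a.s.\ has a density with $L^2$-norm at most $Q$, and
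\[
\int_B|g(y_s^{t,y})|\,dy=\int\theta|g|\,dn\le Q\,\|\theta g\|.
\]
Taking expectations proves the claim.
\end{proof}

\begin{prop}\label{prop-FK}
Let $(w,\psi)\in\cH_\tau$ have source $f\le g$, where $\theta g\in\cL^2_\sF(0,\tau;L^2)$. Let $\chi\in C^2(\bR)$ be convex with $0\le\chi'\le1$, and let $t\le s\le\tau$. Then, for a.e.\ $y$, a.s.
\begin{equation}\label{FK}
\chi(w_s)(y_s^{t,y})\le E_s\Big[\chi(w_\tau)(y_\tau^{t,y})+\int_s^\tau\big(\chi'(w_r)g_r\big)(y_r^{t,y})\,dr\Big].
\end{equation}
\end{prop}

\begin{proof}
Use Theorem \ref{thm-IW} and apply It\^o's formula to $\chi(w_r^\eps(y_r))$. The integrand of the stochastic integral is bounded by $C_\eps\theta^{-1}(y_r)(\|\theta\psi_r\|+\|\theta w_r\|)$. Its $L^2(dr)$-norm is therefore integrable, and the integral is a martingale. Since $\chi''\ge0$ and $f^\eps\le g^\eps$,
\begin{equation}\label{FK-eps}
\chi(w^\eps_s)(y_s)\le E_s\Big[\chi(w^\eps_\tau)(y_\tau)+\int_s^\tau\big(\chi'(w^\eps_r)g^\eps_r+|R_r^\eps|\big)(y_r)\,dr\Big].
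\end{equation}

We treat $R^\eps$ by the commutator argument of Friedrichs and of DiPerna and Lions \cite{DL}. It is a finite sum of terms
\[
\big(a\,\partial_iv^\eps-(a\,\partial_iv)^\eps\big)(y)=\int\Big[\big(a(y)-a(z)\big)\partial_i\varphi_\eps(y-z)+\partial_ia(z)\,\varphi_\eps(y-z)\Big]v(z)\,dz .
\]
Here $a$ is an entry of $\frac12\sigma\sigma^*$, $\sigma$ or $b$, and $v$ is a component of $Dw$, $\psi$ or $w$. The kernel is bounded by $C\eps^{-d}1_{\{|y-z|\le\eps\}}$, so $\theta$ times such a term has $L^2$-norm at most $C\|\theta v\|$. This norm tends to zero for $v\in C_c^\infty$, and hence, by density, whenever $\theta v\in L^2$. By dominated convergence, $\theta R^\eps\to0$ in $\cL^2_\sF(0,\tau;L^2)$.

As $\chi'$ is bounded and continuous, we also have $\theta\chi'(w^\eps)g^\eps\to\theta\chi'(w)g$ in this space, and $\theta\chi(w_r^\eps)\to\theta\chi(w_r)$ in $L^2(\Omega;L^2)$ for $r\in\{s,\tau\}$. By Lemma \ref{lem-density}, each term of \eqref{FK-eps} converges in $L^1(\Omega\times B)$ for every ball $B$. The limit is \eqref{FK}.
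\end{proof}

Taking $\chi(r)=r$, $s=t$ and $g$ constant gives the maximum principle. Lemma \ref{lem-density} ensures that null sets play no role.

\begin{cor}\label{cor-max}
If $(w,\psi)\in\cH_\tau$ has source $f\le c$, and $w_\tau\le c'$ a.e., for constants $c$ and $c'$, then $w_t\le c'+c(\tau-t)$ a.e.\ in $\Omega\times\bR^d$ for every $t\le\tau$.
\end{cor}

\subsection{Linear BSPDEs with Lipschitz sources}

\begin{prop}\label{prop-linear}
Let $f=(T-t)^a\phi$, where $a>-1/2$ and the random field $\phi$ is bounded and Lipschitz in $y$, uniformly in $(\omega,t)$. There is a pair $(w,\zeta)\in\cH_T$ with source $f$ such that $w$ is continuous on $[0,T]\times\bR^d$, $|w_t|\le C(T-t)^{a+1}$, and, for all $t\le s\le T$ and all $y$,
\begin{equation}\label{FK-exact}
w_s(y_s^{t,y})=E_s\int_s^Tf_r(y_r^{t,y})\,dr\quad\text{a.s.}
\end{equation}
Moreover, for every $p\in[2,\infty)$,
\[
\theta w\in S^w_\sF([0,T];H^{1,2})\cap C^w_\sF([0,T];H^{1,p}),\qquad\theta\zeta+\sigma^*D(\theta w)\in\cL^2_\sF(0,T;H^{1,2}).
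\]
\end{prop}

\begin{proof}
With $\varrho=\theta\sigma^*D\theta^{-1}$ and $c=\theta\cA(\theta^{-1},0)$, the Leibniz rule gives
\[
\theta\cA(\theta^{-1}v,\theta^{-1}\zeta)=\cA(v,\zeta)+\varrho^*(\zeta+\sigma^*Dv)+cv .
\]
These coefficients and their first derivatives are bounded, and $\theta f\in\cL^2_\sF(0,T;H^{1,2})$. Apply Theorem \ref{thm-DTZ} to $\theta f$ and divide the solution by $\theta$. We obtain $(w,\zeta)\in\cH_T$ with source $f$, with $w_T=0$, and with the stated regularity of $\theta\zeta+\sigma^*D(\theta w)$. Proposition \ref{prop-FK}, applied to $\pm w$ with $\chi(r)=r$, gives \eqref{FK-exact} for a.e.\ $y$.

Taking $s=t$, we find that for each $t$, a.s.\ for a.e.\ $y$ and $y'$,
\[
|w_t(y)|\le C(T-t)^{a+1},\qquad|w_t(y)-w_t(y')|\le C|y-y'|.
\]
Both bounds are stable under weak limits, so a.s.\ they extend from rational $t$ to all $t$. Choose the Lipschitz representative of each $w_t$. Weak continuity and the Arzel\`a--Ascoli theorem then make $w$ jointly continuous. Both sides of \eqref{FK-exact} are now continuous in $y$ with values in $L^1(\Omega)$, so the identity holds for every $y$. Finally, $t\mapsto\theta w_t$ is uniformly bounded in $H^{1,p}$ and, by dominated convergence, continuous in $L^p$. It is therefore weakly continuous in $H^{1,p}$.
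\end{proof}

\end{document}
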